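# An exponential lower bound for monotone degree reduction in polynomial stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-controller polynomial stochastic game can be solved by one semidefinite program, whose blocks grow with the degrees of the game. We ask whether the degrees can be lowered by adding states. We allow any simulating game whose transitions are fixed in advance and whose rewards depend affinely and monotonically on the original payoff. Consider one-state games of degree $n^{28}$ in one action and $n$ in the other, with payoffs in $[-1,1]$, to be simulated within $1/(20n)$. We prove that if at every state some player has degree at most $cn/\log n$, then the number of states times the largest degree is at least $2^{cn}$. Here $c>0$ is an absolute constant and $n$ is large. Both the degree threshold and the exponent are optimal up to a factor $O(\log n)$. The bound holds for every discount factor, and covers perfect-information and additive games of any degree.

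## I. Introduction

Stochastic games were introduced by Shapley [1]. When the action sets are finite and one player controls the transitions, they can be solved by linear programming [2]. Building on [3], Shah and Parrilo [4] extended this to actions in $[0,1]$ and polynomial data. Their semidefinite program has a bounded number of blocks per state, and the order of a block is about half the degree in one player's action. They proposed treating further classes in the same way, among them perfect-information and additive games.

The shape of this program suggests an improvement: first replace the game by one with more states and lower degrees. Polynomial optimization problems become quadratic when variables are added, and finite turn-based games reduce to two actions per state. A similar reduction here would give a program with small blocks. Averkov [5] showed that *exact* lifts of the cone of nonnegative univariate polynomials need large blocks. That result leaves room for approximate reductions, and for reductions to games in which both players control the transitions.

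The closest earlier lower bounds come from monotone complexity. Razborov's method of approximations [6] was extended to real-valued gates by Pudlák [7] and by Haken and Cook [8], and to gates of growing fan-in by Jukna [9]. De Oliveira Oliveira and Pudlák [10] showed that monotone linear programs are superpolynomially stronger than monotone Boolean circuits. Exponential bounds for matching and for rank functions appear in [11], [12]. These bounds concern acyclic circuits with restricted gates. A polynomial stochastic game has cycles, simultaneous moves and a continuum of actions, and each state may lead to every other state.

Our main contribution is to locate, up to a logarithmic factor, the degree at which monotone simulation becomes exponentially expensive. For games of degrees $(n^{28},n)$ and accuracy $1/(20n)$, in the model of Definition 1, we establish the following:

1. If at each state one player has degree at most $cn/\log n$, the simulation has size at least $2^{cn}$. With degree $n$, one state suffices.
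2. Size $2^{O(n\log n)}$ is achieved by a single-controller game of degree one with perfect information.

These are statements about representing one game by another, and they imply no lower bound on running time. Indeed, values of finite concurrent games have recently been shown to be approximable in polynomial time [13].

Section II defines simulations and proves the upper bound. Section III constructs a hard family of matrix games. Section IV proves the lower bound. Section V illustrates one step on an example, and Section VI lists open questions.

## II. Problem description

### A. Stochastic games

A game has states $1,\dots,S$ and a discount factor $\beta\in[0,1)$. Player 1 maximizes and chooses $a\in[0,1]$. Player 2 minimizes and chooses $b\in[0,1]$. The rewards $r(s,a,b)$ and transition probabilities $p(t;s,a,b)$ are polynomials in $(a,b)$.

We write $\operatorname{val}f$ for the mixed value of the one-shot game with payoff $f(a,b)$. If $\mu,\nu$ are measures, or any linear functionals on polynomials, then $f(\mu,\nu)$ is obtained by applying them in $a$ and in $b$. Logarithms have base two, and constants in $O(\cdot)$ are absolute.

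The operator
$$(T\alpha)_s=\operatorname{val}\Big(r(s,a,b)+\beta\sum_t p(t;s,a,b)\alpha_t\Big)$$
is a contraction whose fixed point is the value vector $v$ [4, Section II-C]. It also preserves order. Iterating it therefore gives
$$T\alpha\le\alpha\ \Rightarrow\ v\le\alpha,\qquad T\alpha\ge\alpha\ \Rightarrow\ v\ge\alpha. \tag{1}$$

### B. Simulation concept

Let $\mathcal P_{d,n}$ be the space of polynomials of degree at most $d$ in $a$ and at most $n$ in $b$. Inequalities between such polynomials are meant on $[0,1]^2$.

**Definition 1.** A *monotone $\varepsilon$-simulation* of $\mathcal P_{d,n}$ is a game with fixed transitions and discount factor, and with rewards
$$r(s,a,b)=r_0(s,a,b)+(\Phi_sf)(a,b),\qquad f\in\mathcal P_{d,n}.$$
Each $\Phi_s$ is a linear map taking nonnegative polynomials to nonnegative polynomials. We require $|v_1-\operatorname{val}f|\le\varepsilon$ whenever $|f|\le1$.

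This includes every game that, after any amount of preliminary play, selects an action pair from a finite set and pays $f$ there. The magnitude of the rewards is not restricted.

The *data* of state $s$ are the polynomials $r_0(s,\cdot,\cdot)$, $p(t;s,\cdot,\cdot)$ and all $\Phi_sf$. Take their largest degree in $a$ and their largest degree in $b$. The smaller of these two numbers is the *lower degree* of $s$. Thus perfect information means that every state has lower degree zero. A state is *additive* if all its data have the form $g(a)+h(b)$.

Let $\Delta\ge1$ be the least integer bounding all degrees, in either action, at all states. The *size* of the game is $S\Delta$.

### C. Existence of simulations

One state with $\beta=0$ and reward $f$ is an exact simulation of lower degree at most $n$. At the other extreme we have the following.

**Theorem 1.** *Let $d\ge n\ge1$ and $0<\varepsilon\le1/2$. Then $\mathcal P_{d,n}$ has a monotone $\varepsilon$-simulation of size $(d/\varepsilon)^{O(n)}$ with a single controller, perfect information and $\Delta=1$.*

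**Proof.** Let $m=\lceil6d^2/\varepsilon\rceil$ and $\beta=1/2$. Consider all pairs $(\mu,\theta)$ in which $\mu$ is a probability measure with at most $n+2$ atoms and $\theta\in[-1,1]$. We require the atoms, the weights and $\theta$ to be multiples of $1/m$. There are $m^{O(n)}$ such pairs.

Player 1 selects a pair by descending a binary tree with zero rewards and transition probabilities $a$ and $1-a$. Play then follows a deterministic path. Its first state pays $\theta$, and the following states pay $b\,(f(\mu,j/m)-\theta)$ for $j=0,\dots,m$. The path ends in an absorbing state with reward zero. A reward received at time $t$ is multiplied by $\beta^{-t}$. Hence
$$v_1=\max_{\mu,\theta}\Big[\theta+\sum_j\min\{0,f(\mu,j/m)-\theta\}\Big].$$
The bracket never exceeds $\min_jf(\mu,j/m)$, and it comes within $1/m$ of that number for some $\theta$.

Markov's inequality gives $|\partial_af|,|\partial_bf|\le2d^2$. Thus $v_1\le\operatorname{val}f+2d^2/m$. By Carathéodory's theorem, applied to the polynomials $f(a,\cdot)$, Player 1 has an optimal strategy with at most $n+2$ atoms. Rounding it gives $v_1\ge\operatorname{val}f-(2d^2+n+3)/m$. Both errors are at most $\varepsilon$. ∎

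### D. Interpolation and Bernstein coefficients

We use two classical facts about Chebyshev nodes [14].

First, Hermite–Fejér interpolation provides, for every $m$, points $a_1,\dots,a_m\in[0,1]$ and polynomials $h_i$ of degree at most $2m-1$ with
$$h_i\ge0\text{ on }[0,1],\qquad\sum_ih_i=1,\qquad h_i(a_j)=\delta_{ij}. \tag{2}$$

Second, let $\omega_u(b)=\cos(u\arccos(2b-1))$, and let $b_0,\dots,b_n$ be the zeros of $\omega_{n+1}$. Under the uniform measure on these points,
$$\mathbf E\,\omega_u=0,\qquad\mathbf E\,\omega_u\omega_{u'}=\delta_{uu'}/2\qquad(1\le u,u'\le n). \tag{3}$$

For an interval $I=[t_0,t_1]$, possibly a single point, the *Bernstein coefficients* $\lambda^I_j(g)$ of a polynomial of degree at most $\Delta$ are defined by
$$g(t_0+(t_1-t_0)t)=\sum_{j=0}^\Delta\lambda^I_j(g)\binom\Delta jt^j(1-t)^{\Delta-j}.$$
Evaluation at a point of $I$ is a convex combination of the functionals $\lambda_j^I$. Call $I$ *mixed* for $g$ if the coefficients include both a positive and a negative number. The next lemma follows from the one-circle theorem of root isolation (see [15]).

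**Lemma 1.** *Among intervals with disjoint interiors, at most $\Delta$ are mixed for $g$.*

**Proof.** Single points are never mixed, and we may assume $g\ne0$. Suppose $g$ has no complex zero in the open disc with diameter $I$. Each real linear factor then has constant weak sign on $I$. A factor $(t-\rho)(t-\bar\rho)$ has the degree-two Bernstein coefficients
$$|t_0-\rho|^2,\qquad\operatorname{Re}\big((t_0-\rho)(t_1-\bar\rho)\big),\qquad|t_1-\rho|^2,$$
all of which are nonnegative. Products and degree elevation preserve nonnegativity of Bernstein coefficients, so $I$ is not mixed. The open discs are disjoint, and $g$ has at most $\Delta$ zeros. ∎

## III. Finite strategy case

The hard games come from a fixed matrix with $n+1$ columns, by making only some of its rows available. From now on $n$ is sufficiently large, and
$$k=\lceil\log n\rceil,\quad\Lambda=2^k,\quad N=\Lambda^{27},\quad B=\lfloor n/k\rfloor,\quad L=\lfloor2^{-464}B\rfloor.$$
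In particular $L=\Theta(n/\log n)$. We have not optimized any constant.

Fix $k$ disjoint blocks of size $B$ in $\{1,\dots,n\}$. Each row $i\in[N]$ will have a set $\Gamma_i$ containing one element of each block, and signs $e_{iu}=\pm1$ for $u\in\Gamma_i$. Put
$$G_i(b)=-\frac1k\sum_{u\in\Gamma_i}e_{iu}\,\omega_u(b).$$
For $z\subseteq[N]$, the matrix $M^z$ has entries $G_i(b_j)$ in the rows $i\in z$ and entries $-1$ in all other rows.

We use two distributions on subsets of $[N]$.

* Under $P$, the set $x$ contains each row independently with probability $\Lambda^{-23}$.
* Under $Q$, the set is $y(\xi)$ for a uniform $\xi\in\{\pm1\}^n$. It consists of the rows $i$ for which $e_{iu}\xi_u=-1$ for at most $k/4$ elements $u\in\Gamma_i$.

**Lemma 2.** *The sets and signs can be chosen so that the following hold.*

*a. Every $I\subseteq[N]$ with $|I|\le L$ satisfies $|\bigcup_{i\in I}\Gamma_i|\ge\frac{15}{16}k|I|$.*

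*b. For each $\xi$, some probability measure $\nu$ on $b_0,\dots,b_n$ has $G_i(\nu)\le-1/(4n)$ for all $i\in y(\xi)$.*

*c. With $P$-probability at least $3/4$, $x$ is nonempty and $|x|^{-1}\sum_{i\in x}G_i\ge-1/(8n)$ on $[0,1]$.*

**Proof.** a. Choose all elements independently and uniformly in their blocks. For $|I|=m\le L$, expose the $km$ choices in turn. Each repeats an earlier one with conditional probability at most $L/B$. The probability that some $I$ fails is therefore at most
$$\sum_{m\ge1}N^m2^{km}(L/B)^{km/16}\le\sum_{m\ge1}\Lambda^{-m}<1.$$

b. Give $\nu$ the nonnegative density $1+\frac1n\sum_u\xi_u\omega_u$ with respect to the uniform measure. By (3), $\nu$ is a probability measure and $\omega_u(\nu)=\xi_u/(2n)$. For $i\in y(\xi)$ we have $\sum_ue_{iu}\xi_u\ge k/2$, which gives the claim for any signs.

c. Choose the signs independently and uniformly. With probability $1-o(1)$ we have $|x|\ge n^4/2$. Fix such an $x$ and write the average as $\sum_u\gamma_u\omega_u$. The square of its supremum norm is at most $n\sum_u\gamma_u^2$, which has expectation $n/(k|x|)\le2/n^3$. So the norm exceeds $1/(8n)$ with probability at most $128/n$. Averaging gives suitable signs. ∎

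Fix such a choice. Then $\operatorname{val}M^x\ge-1/(8n)$ for most $x$, while $\operatorname{val}M^y\le-1/(4n)$ for all $y=y(\xi)$.

The next lemma shows that small sets of rows cannot detect this difference. For a family $Y$ of sets, write $Y[U]=\{y\in Y:U\subseteq y\}$. The lemma plays the role of the robust sunflower lemmas in [11], [12]. Its proof combines a dual polynomial, as in [16], with the reuse of variables along an expander, as in [17].

**Lemma 3.** *Let $U$ be a random subset of $[N]$ with $|U|\le L/4$ and $\Pr[W\subseteq U]\le\Lambda^{-13|W|}$ for all $W$. If $Q(Y)\ge\Lambda^{-L/4}$, then some possible value of $U$ satisfies*
$$Q(Y[U])\ge\tfrac14\Lambda^{-2|U|}Q(Y).$$

**Proof.** Identify a point of $\{\pm1\}^k$ with its set $R$ of negative coordinates, and define
$$\psi(R)=2^k\sum_{J\supseteq R,\ |J|\le k/4}(-1)^{|J\setminus R|}2^{-|J|}.$$
Then $|\psi|\le3^k$, and $\psi(R)=0$ when $|R|>k/4$. Möbius inversion gives $\mathbf E[\psi\,1_{R\supseteq J}]=2^{-|J|}$ for $|J|\le k/4$. Hence $\psi$ has conditional mean one given any $\lfloor k/4\rfloor$ or fewer coordinates.

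Let $\psi_i(\xi)$ be the value of $\psi$ at $(e_{iu}\xi_u)_{u\in\Gamma_i}$, and let $\phi_i=\psi_i-1$. Both are bounded in absolute value by $\Lambda^2$. With $q_W=\Pr[W\subseteq U]$, we have
$$Z(\xi):=\mathbf E_U\prod_{i\in U}\psi_i(\xi)=1+\sum_{1\le t\le L/4}Z_t,\qquad Z_t=\sum_{|W|=t}q_W\prod_{i\in W}\phi_i.$$

Fix $t$ and take an even $r$ with $L/2\le rt\le L$. Expand $\mathbf EZ_t^r$ over tuples $(W_1,\dots,W_r)$, and let $I$ be the union of a tuple. The term vanishes if some row $i$ occurs only once and shares at most $k/4$ elements of $\Gamma_i$ with the other rows of $I$.

By Lemma 2a, at most $k|I|/8$ pairs $(i,u)$ with $i\in I$ and $u\in\Gamma_i$ involve a shared element. So at most $|I|/2$ rows share more than $k/4$ elements. In a nonzero term, at least half the rows of $I$ therefore occur more than once. It follows that
$$\sum_{j=1}^r\Big|W_j\cap\bigcup_{j'<j}W_{j'}\Big|=rt-|I|\ge rt/3. \tag{4}$$

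Put $\kappa=\Lambda^{13}$. For $|V|=j\le t$, the sum of $q_W$ over the $t$-sets $W\supseteq V$ is at most $\kappa^{-j}L^{t-j}$. Thus every set $V_0$ with $|V_0|\le L$ satisfies
$$\sum_{|W|=t}q_W\kappa^{|W\cap V_0|}\le\sum_{j=0}^t\binom LjL^{t-j}\le(2L)^t.$$
Apply this to $W_r,\dots,W_1$ in turn and use (4). We get $\mathbf EZ_t^r\le(2L\Lambda^2\kappa^{-1/3})^{rt}$. Since $L\le\Lambda$,
$$\Pr[\,|Z_t|>3^{-t}\,]\le(6\Lambda^{-4/3})^{rt}\le\Lambda^{-L/2}.$$
Consequently $Z\ge1/2$ outside an event of probability at most $L\Lambda^{-L/2}\le Q(Y)/2$.

Finally, $Z(\xi)\le\mathbf E_U[\Lambda^{2|U|}1_{U\subseteq y(\xi)}]$. Integrating the nonnegative right side over $\{\xi:y(\xi)\in Y\}$ gives $\mathbf E_U[\Lambda^{2|U|}Q(Y[U])]\ge Q(Y)/4$. ∎

## IV. Infinite strategy case

### A. Problem setup

Using (2) with $m=N$, define
$$f_z(a,b)=-1+\sum_{i\in z}h_i(a)\big(1+G_i(b)\big). \tag{5}$$
Each summand is nonnegative, $|f_z|\le1$, and $f_z\in\mathcal P_{n^{28},n}$. The strategies in Lemma 2 give
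$$P\big(\operatorname{val}f_x\ge-\tfrac1{8n}\big)\ge\tfrac34,\qquad Q\big(\operatorname{val}f_y\le-\tfrac1{4n}\big)=1. \tag{6}$$

We will approximate the value of every state of a simulation by a simple function of $z$. Call a function $g$ *$\ell$-narrow* if
$$g(z)=\max\{w(A):A\subseteq z,\ |A|\le\ell\}$$
for some real numbers $w(A)$. The approximation errors will be controlled on product sets of the following kind.

**Definition 2.** A *frame of cost $E$* is a triple $(X,Y,C)$, where $X$ and $Y$ are families of subsets of $[N]$, all containing $C$, such that
$$P(X[W])\le\Lambda^{-15|W|}P(X)\quad\text{whenever }W\cap C=\emptyset, \tag{7}$$
$$P(X)\ge\Lambda^{-15|C|}2^{-E},\qquad Q(Y)\ge\Lambda^{-2|C|}2^{-E}. \tag{8}$$

A statement holds *on* the frame if it holds for all $(x,y)\in X\times Y$. A *subframe* is a frame whose families are contained in $X$ and $Y$. Since $P(X)\le\Lambda^{-23|C|}$, the inequalities (8) imply
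$$\Lambda^{8|C|}\le2^E,\qquad Q(Y)\ge2^{-5E/4}. \tag{9}$$
Set $E_*=kL/5$. A frame of cost at most $E_*$ has $|C|\le L/4$ and $Q(Y)\ge\Lambda^{-L/4}$.

### B. Preliminary results

Lemmas 4–6 produce subframes. Each is asserted under the condition that the cost it promises is at most $E_*$. The first adapts the density-restoring partitions used in lifting theorems [18], [19].

**Lemma 4 (restriction).** *Let $(X,Y,C)$ have cost $E$. Let $X'\subseteq X$ and $Y'\subseteq Y$ have relative measures at least $\sigma\ge1/\Lambda$ and $\gamma>0$. Let $\chi$ be a function on $X'$ with at most $F$ values. Then there is a frame $(X'',Y'',C'')$ inside $X'\times Y'$, of cost*
$$E'=E+\log\big(4F/(\sigma\gamma)\big),$$
*such that $\chi$ is constant on $X''$ and $Q(Y'')\ge\frac142^{-E'/4}Q(Y')$.*

**Proof.** We remove pieces from $X'$ until less than half its measure remains. At each step, let $R$ be the heaviest level set of $\chi$ in the remainder. Choose $C_j\supseteq C$ maximizing $P(R[C_j])\Lambda^{15|C_j|}$, and remove $X_j=R[C_j]$.

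By maximality, $(X_j,C_j)$ satisfies (7), and
$$P(X_j)\Lambda^{15|C_j|}\ge P(R)\Lambda^{15|C|}\ge\frac{\sigma}{2F}2^{-E}\ge2^{-E'}.$$
As in (9), this gives $\Lambda^{8|C_j|}\le2^{E'}$, so $|C_j|\le L/4$.

Choose a piece with probability proportional to its measure, and let $U=C_j\setminus C$. For nonempty $W$ disjoint from $C$,
$$\Pr[W\subseteq U]\le\frac{2P(X[W])}{\sigma P(X)}\le\Lambda^{-13|W|}.$$
Also $Q(Y')\ge2^{-5E'/4}\ge\Lambda^{-L/4}$. Lemma 3 now gives a piece with $Q(Y'[C_j])\ge\frac14\Lambda^{-2|C_j\setminus C|}Q(Y')$. The triple $(X_j,Y'[C_j],C_j)$ has all the required properties. ∎

In particular, a function of $x$ alone or of $y$ alone with $F$ values can be made constant at additional cost $\log(4F)$.

The next lemma will replace a mixed strategy by one of its components. Its proof uses Clarkson's random sampling method [20] to find a large homogeneous rectangle. Such rectangles are studied in [21]. We give the details because we need the dependence on the dimension and a small loss on the $X$ side.

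**Lemma 5 (selection).** *Take a frame of cost $E$. Suppose each $x$ has a finite list of vectors in $\mathbb R^m$ and a convex combination $\bar\alpha(x)$ of them. Suppose each $y$ has a vector $\zeta(y)$, and $\langle\bar\alpha(x),\zeta(y)\rangle>0$ on the frame. Then one can choose $\alpha(x)$ from the list of $x$ so that $\langle\alpha(x),\zeta(y)\rangle>0$ on a subframe of cost $E+O(m\log2m)$. The same holds with $x$ and $y$ exchanged.*

**Proof.** Normalize $P$ on $X$ and $Q$ on $Y$. By Carathéodory's theorem, we may take all lists to have $m+1$ entries. Some position in the list then gives a positive inner product for a fraction at least $\sigma=1/(m+1)$ of the pairs. In either version of the lemma, we obtain vectors $\alpha(x)$ and $\zeta(y)$ with $\Pr[\langle\alpha(x),\zeta(y)\rangle>0]\ge\sigma$. After scaling, every $\zeta(y)$ lies in $[-1,1]^m$.

Say that $x$ *cuts* a simplex if $\langle\alpha(x),\cdot\rangle$ takes both positive and negative values on it. Any $w$ affine functions on $\mathbb R^m$ have at most $(2w+1)^m$ sign vectors. Hence the sets $\{x:x\text{ cuts }\tau\}$, indexed by simplices $\tau$, have at most $(2w+1)^{m(m+1)}$ traces on $w$ points. Their VC dimension is therefore $O(m^3)$.

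The net theorem [22] states that a set system of VC dimension $V$ on a finite probability space has $O((V/\eta)\log(2V/\eta))$ points meeting every set of measure greater than $\eta$. Take $\eta=\sigma/4$. The hyperplanes of the resulting points subdivide the cube. Pass to the barycentric subdivision. None of its simplices is cut by a net point, so each is cut by measure at most $\sigma/4$.

Let $R=(2m)^{O(1)}$ count the hyperplanes together with the facets of the cube. There are at most $(2R+1)^m$ cells. Each has at most $R^m$ complete flags of faces, and each flag gives at most $2^{m+1}$ simplices. So the number of simplices is $H=(2m)^{O(m)}$.

Partition $Y$ according to the simplex containing $\zeta(y)$ in its relative interior. Discard the classes of measure below $\sigma/(4H)$, and the pairs in which $x$ cuts the simplex of $y$. Positive pairs of total measure at least $\sigma/2$ remain.

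If $x$ does not cut a simplex, its linear function has constant sign on the relative interior. Hence some remaining class $Y'$ and some $X'$ of measure at least $\sigma/2$ give only positive pairs. We have $\sigma/2\ge1/\Lambda$, because $m\le E_*\le n/4$. Apply Lemma 4. ∎

A pure action still ranges over a continuum. The following lemma lets us replace it by one of finitely many functionals without losing nonnegativity.

**Lemma 6 (localization).** *Take a frame of cost $E$. Suppose each $x$ has a point $a(x)\in[0,1]$, and each $y$ has a list of at most $F$ polynomials of degree at most $\Delta$. Suppose $g(a(x))\ge0$ on the frame for every $g$ in the list of $y$. Then there are an interval $I$ and a subframe of cost $O(E+\log(2F\Delta))$ on which $a(x)\in I$ and $\lambda_j^I(g)\ge0$ for all $j$ and all listed $g$. The same holds with $x$ and $y$ exchanged.*

**Proof.** Normalize the measures as before, and let $R$ be an integer. Cut $[0,1]$ at its endpoints and at the $i/R$-quantiles of the point, $0<i<R$. This gives at most $2R+1$ cells. Each is a single point or an open interval of probability at most $1/R$.

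Call a pair *bad* if the closure of the cell containing the point is mixed for some listed polynomial. By Lemma 1 and independence, bad pairs have probability at most $F\Delta/R$. Call a cell *good* if its conditional probability of a bad pair is at most $2F\Delta/R$. Good cells carry at least half the measure.

For a pair that is not bad, all the Bernstein coefficients are nonnegative. If the cell is a point, they equal the value of $g$ there. If it is an open interval, nonpositive coefficients that are not all zero would make $g$ negative throughout the cell. So it suffices to find a subframe with a single cell and no bad pairs.

Suppose the point belongs to $y$. Take $R=4F\Delta$ and a good cell of measure at least $1/(4R+2)$. At least half of $X$, by measure, forms no bad pair with this cell. Apply Lemma 4.

Suppose the point belongs to $x$. Take $R=\lceil2^E(64F\Delta)^2\rceil$. Apply Lemma 4 with $X'$ the members in good cells, $\chi$ the cell, and $Y'=Y$. The new cost satisfies $2^{E'}\le24R\,2^E$, and so
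$$Q(Y'')\ge\tfrac14(24R\,2^E)^{-1/4}Q(Y)\ge\frac{4F\Delta}R\,Q(Y).$$
Deleting the members of $Y''$ that are bad for the chosen cell removes at most half its measure. This adds at most one to the cost. ∎

We can now treat a single state.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $g_1,\dots,g_K$ be $\ell$-narrow, with $\ell\le L/4$. Let $c_0,\dots,c_K$ be polynomials of degree at most $\Delta$ in each action, with $c_1,\dots,c_K\ge0$. Suppose that all have degree at most $D$ in $b$, or all have degree at most $D$ in $a$, or all are additive. Put*
$$u(z)=\operatorname{val}\Big(c_0+\sum_{t=1}^Kg_t(z)c_t\Big).$$
*If $u(x)>u(y)$ on a frame of cost $E$, then*
$$C_0\big(E+\log(2K\Delta)+(D+1)\log(D+2)\big)>E_*. \tag{10}$$

**Proof.** Suppose (10) fails. We pass through a sequence of subframes and check their costs at the end. First assume that the degree in $b$ is at most $D$.

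Choose $\theta$ strictly between the values of $u$ on $X$ and on $Y$, and set $H_z=c_0-\theta+\sum_tg_t(z)c_t$. Let $\mu_x$ be optimal for Player 1 in $H_x$, and $\nu_y$ optimal for Player 2 in $H_y$. Only moments up to order $\Delta$ matter, so each may be taken to have at most $\Delta+1$ atoms. For all $a$ and $b$,
$$H_x(\mu_x,b)>0>H_y(a,\nu_y).$$

*Step 1: a pure action for Player 1.* The number $H_x(a,\nu_y)$ is the inner product of the $D+1$ coefficients of $H_x(a,\cdot)$ with the moments of $\nu_y$. Lemma 5 selects an atom $a(x)$ of $\mu_x$ with $H_x(a(x),\nu_y)>0$.

*Step 2: a fixed functional for Player 1.* Apply Lemma 6 to the points $a(x)$. The list of $y$ consists of $-H_y(\cdot,\nu_y)$ and all $c_t(\cdot,b)$ with $t\ge1$ and $b\in\operatorname{supp}\nu_y$. Let $I$ be the resulting interval.

Evaluation at $a(x)$ is a convex combination of the $\lambda_j^I$. Lemma 5, again in dimension $D+1$, selects $j(x)$ with $H_x(\lambda^I_{j(x)},\nu_y)>0$. Make $j(x)$ constant by Lemma 4. We now have one functional $\lambda$ such that, on the frame,
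$$H_x(\lambda,\nu_y)>0\ge H_y(\lambda,\nu_y),\qquad c_t(\lambda,b)\ge0\quad(t\ge1,\ b\in\operatorname{supp}\nu_y). \tag{11}$$

*Step 3: a pure action for Player 2.* The difference $H_x(\lambda,b)-H_y(\lambda,b)$ is an inner product in dimension $D+2$. One vector lists the coefficients of $H_x(\lambda,\cdot)$, followed by $-1$. The other is $(1,b,\dots,b^D,H_y(\lambda,b))$. By (11), Lemma 5 with the lists on the side of $y$ selects $b(y)\in\operatorname{supp}\nu_y$ at which the difference is positive.

*Step 4: a fixed functional for Player 2.* Apply Lemma 6 to the points $b(y)$, giving every $x$ the list $c_1(\lambda,\cdot),\dots,c_K(\lambda,\cdot)$. Its hypothesis holds by (11).

Apply the Bernstein functionals of the resulting interval to the second vector of Step 3. The value of that vector at $b(y)$ is a convex combination of the results. Lemma 5 selects one of them for each $y$, and Lemma 4 makes the choice a constant functional $\lambda'$. The numbers $\gamma_t=c_t(\lambda,\lambda')$, $t\ge1$, are nonnegative and do not depend on $x$ or $y$. On the frame,
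$$\sum_{t=1}^K\gamma_t\big(g_t(x)-g_t(y)\big)=H_x(\lambda,\lambda')-H_y(\lambda,\lambda')>0. \tag{12}$$

If instead the degree in $a$ is at most $D$, run Steps 1–4 on $-H_z(b,a)$ with $x$ and $y$ exchanged, using the nonnegative polynomials $c_t(b,a)$ in the lists. Every tool used applies to both sides. We again obtain nonnegative constants $\gamma_t$ for which the sum in (12) is positive.

*Step 5: one index.* Suppose that $u'(x)+u''(x)>u'(y)+u''(y)$ on a frame. Apply Lemma 5 to the list $(u'(x),-1,0)$, $(u''(x),0,-1)$ and the vector $(1,u'(y),u''(y))$, and make the choice constant. At additional cost $O(1)$, one of $u',u''$ is then larger at $x$ than at $y$ on the whole subframe. Splitting the sum (12) in half at most $\lceil\log K\rceil$ times yields one index $t$ with $g_t(x)>g_t(y)$ on a frame $(X,Y,C)$.

*Step 6: contradiction.* For $x\in X$, let $A(x)\subseteq x$ attain the maximum defining $g_t(x)$. For random $x\in X$, the set $U=A(x)\setminus C$ satisfies the hypothesis of Lemma 3, by (7). Some $y\in Y$ therefore contains some $A(x)$. Then $g_t(y)\ge g_t(x)$, a contradiction.

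In the additive case, write $c_t=c_t'(a)+c_t''(b)$. For $t\ge1$, shift a constant between the two parts so that both are nonnegative. Then $u=u'+u''$, where $u'$ is a maximum over $a$ and $u''$ is a minimum over $b$. One split as in Step 5 reduces this case to $D=0$.

It remains to check the costs. Lemma 6, the only step that multiplies the cost, was used twice. All other steps together add $O(\log(2K\Delta)+(D+1)\log(D+2))$. If $C_0$ is large enough, every cost is therefore at most $E_*$, as the lemmas require. ∎

### C. Main theorem

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $d\ge n^{28}$. Consider a monotone $\frac1{20n}$-simulation of $\mathcal P_{d,n}$, with any discount factor $\beta<1$. If each of its states is additive or has lower degree at most $cn/\log n$, then its size is at least $2^{cn}$.*

**Proof.** Let $T_z$ and $v(z)$ be the operator and the value vector for the payoff $f_z$. Apart from the conditions on the states, we use only two properties, which follow from (5) and (6).

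* (M) The transitions and discount factor do not depend on $z$. The reward at each state is a fixed polynomial plus $\sum_{i\in z}r_i$, where each polynomial $r_i$ is nonnegative.
* (S) For $\theta_0=-3/(16n)$, we have $P(v_1(x)>\theta_0)\ge3/4$ and $Q(v_1(y)<\theta_0)=1$.

Let $\ell=\lfloor c_1L\rfloor$, with $c_1\le1/4$ a small absolute constant. Suppose that every nonadditive state has lower degree at most $\ell$, and that $S\Delta\le\Lambda^\ell$. We derive a contradiction. Since $\ell=\Theta(n/\log n)$ and $\Lambda^\ell=2^{\Theta(n)}$, this proves the theorem.

*1) Construction of the approximation.* Because the game has cycles, we approximate all its states at once. Choose $\rho$ so that every $T_z$ maps $[-\rho,\rho]^S$ into itself. Let $\mathcal A$ be the family of subsets of $[N]$ with at most $\ell$ elements, and let $\delta=1/(4S|\mathcal A|)$. Given $w\in[-\rho,\rho]^{[S]\times\mathcal A}$, define
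$$g_s(z)=\max_{A\in\mathcal A,\ A\subseteq z}w(s,A),\qquad u(z)=T_zg(z),$$
$$w^*(s,A)=\max\big\{\theta\in[-\rho,\rho]:\ Q\big(y\supseteq A,\ u_s(y)<\theta\big)\le\delta\big\}.$$
The last set contains $-\rho$ and is closed, so the maximum exists. The map $w\mapsto w^*$ preserves order on a complete lattice. By Tarski's theorem [23] it has a fixed point, which we use from now on.

*2) Errors under $Q$.* If $g_s(y)>u_s(y)$, then $u_s(y)<w(s,A)$ for some $A\in\mathcal A$ contained in $y$. For each $(s,A)$ this has probability at most $\delta$. Hence $g(y)\le T_yg(y)$ with probability at least $3/4$. For these $y$, (1) gives $g(y)\le v(y)$.

*3) Errors under $P$.* Fix $s$, and let $\mathcal B=\{x:u_s(x)>g_s(x)\}$. We claim that $P(\mathcal B)<\Lambda^{-8\ell}$.

Suppose not. Choose $C$ maximizing $P(\mathcal B[C])\Lambda^{15|C|}$, and put $X=\mathcal B[C]$. Then (7) holds, and
$$\Lambda^{-8\ell}\le P(X)\Lambda^{15|C|}\le\Lambda^{-8|C|}.$$
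Thus $C\in\mathcal A$. Every $x\in X$ has $u_s(x)>g_s(x)\ge w(s,C)$, so $\theta=\min_Xu_s$ lies in $(w(s,C),\rho]$. Since $w=w^*$, the family
$$Y=\{y\supseteq C:u_s(y)<\theta\}$$
has $Q(Y)>\delta$. As $|\mathcal A|\le(N+1)^\ell$, the triple $(X,Y,C)$ is a frame of cost $O(k\ell)$. On it, $u_s(x)>u_s(y)$.

By (M), the function $u_s$ has the form required in Lemma 7, with $K=S+N$ and $D=\ell$. The narrow functions are the $g_t$, with coefficients $\beta p(t;s,\cdot,\cdot)$, and the indicators $1_{i\in z}$, with coefficients $r_i$. The left side of (10) is $O(k\ell)$. This is below $E_*=kL/5$ when $c_1$ is small, a contradiction. The claim follows.

Summing over $s$, we find that $T_xg(x)\le g(x)$ except with probability at most $S\Lambda^{-8\ell}\le1/4$. For these $x$, (1) gives $v(x)\le g(x)$.

*4) Conclusion.* By (S), there are families with $P(X_0)\ge1/2$ and $Q(Y_0)\ge3/4$ such that
$$g_1(x)>\theta_0>g_1(y)\qquad(x\in X_0,\ y\in Y_0).$$
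For random $x\in X_0$, let $U\subseteq x$ attain the maximum defining $g_1(x)$. For nonempty $W$,
$$\Pr[W\subseteq U]\le2\Lambda^{-23|W|}\le\Lambda^{-13|W|}.$$
By Lemma 3, some $y\in Y_0$ contains a value of $U$. Then $g_1(y)>\theta_0$, a contradiction. ∎

### D. Finite and undiscounted games

The proof also gives a hierarchy for finite games according to the number of actions.

**Corollary 1.** *There is an absolute constant $c'>0$ such that the following holds for large $n$. Consider a finite stochastic game with fixed transitions, whose rewards are nondecreasing affine functions of an $n^{28}\times(n+1)$ matrix $M$. Suppose its value at state 1, for a fixed discount factor, is within $1/(20n)$ of $\operatorname{val}M$ whenever the entries of $M$ lie in $[-1,1]$. If at every state some player has at most $c'n/\log n$ actions, then the number of states times the largest number of actions is at least $2^{c'n}$. The same holds for the limit value $\lim_{\beta\to1}(1-\beta)v_1$.*

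**Proof.** Pad the matrices $M^z$ with rows of $-1$. Their entries are nondecreasing affine functions of the indicators $1_{i\in z}$. Together with Lemma 2, this gives (M) and (S).

Replace each set of $m$ actions by $[0,1]$, letting the point $a$ stand for the mixture $(h_1(a),\dots,h_m(a))$ from (2). This leaves every $T_z$ unchanged and gives degree at most $2m-1$ in that action. The proof of Theorem 2 now applies.

The limit value exists by [24]. There are finitely many sets $z$, and the inequalities in (S) are strict. So if they hold in the limit, they hold for some $\beta<1$ after the rewards are multiplied by $1-\beta$. ∎

## V. Example

The guessing game of [3], [4] shows why Lemma 6 is needed. Consider a state that moves to another state with probability $(a-b)^2$.

This state cannot be obtained from a finite one by letting $a$ and $b$ stand for mixtures. Indeed, suppose $(a-b)^2=\sum_{j=1}^mg_j(a)h_j(b)$ with all factors nonnegative. Two distinct points $a,a'$ must have the same set $\{j:g_j>0\}$. Since the sum vanishes at $(a,a)$, it also vanishes at $(a',a)$, which is false.

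Passing to Bernstein coefficients does give finitely many weights, but they can be negative. With $\Delta=2$, the coefficients on $[0,1]^2$ and on $[0,\frac12]\times[\frac12,1]$ are respectively
$$\begin{bmatrix}0&0&1\\0&-\frac12&0\\1&0&0\end{bmatrix}\qquad\text{and}\qquad\frac14\begin{bmatrix}1&2&4\\0&\frac12&2\\0&0&1\end{bmatrix}.$$
However fine the grid, a negative coefficient remains on every box whose interior meets the diagonal. Lemma 6 uses the independence of $x$ and $y$ to avoid these boxes. It does so at a cost that does not depend on the discount factor or on the magnitude of the coefficients.

## VI. Conclusions and future work

For games of degrees $(n^{28},n)$, monotone simulation to accuracy $1/(20n)$ has two regimes. With lower degree $n$, one state is enough. With lower degree at most $cn/\log n$, the least size lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, just as it does under perfect information. A monotone reformulation of subexponential size therefore cannot shrink the smaller blocks of the Shah–Parrilo program by more than a factor $O(\log n)$. For the same reason, a future program for perfect-information or additive polynomial games could not cover the single-controller case through a small monotone simulation.

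Several questions remain. The logarithm in the degree threshold comes from Lemma 5, and we do not know whether lower degree $n/2$ already forces exponential size. When both degrees of the original game equal $d$, Theorem 2 applies only with $n=\lfloor d^{1/28}\rfloor$, and the true threshold in that case is open. Finally, the theorem does not cover reformulations whose rewards are not monotone in the payoff or whose transitions depend on it.
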